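# On Summarizable Pattern Measures in Graph Streams: A Dichotomy for Per-Node Summaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Min-hashing estimates how strongly a set of nodes co-occurs in a graph stream, however rare the nodes are, from short summaries kept separately for each node. We determine which other co-occurrence counts can be estimated from per-node summaries with shared randomness. Fix a Boolean rule on the presence of $k$ nodes, and count the graphs that satisfy it in a stream of $n$ graphs. If the presence vectors that the rule ignores are the 0/1 solutions of a system of linear congruences, then $O(1)$ bits per node detect a nonzero count, and polylogarithmically many bits estimate it to any fixed relative error. For every other rule, even detecting a nonzero count requires $\Omega(\sqrt n)$ bits, with any number of passes. The constants depend on the rule. We obtain a corresponding classification of ratio measures such as node affinity and confidence. The lower bound comes from a multiparty communication bound for every finite relation that has no Mal'tsev embedding. For each fixed number of players, it contains Sherstov's $\Omega(\sqrt n)$ bound for number-on-forehead set disjointness as a special case.

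## 1. INTRODUCTION

Publications, conversations and intrusion reports can all be viewed as small graphs that arrive one after another over a very large set of nodes. Questions about a group of nodes often reduce to counting the graphs in which its members appear in a certain way. Three examples are: **(a)** the papers that involve at least one of several authors; **(b)** the updates that reach some, but not all, of a group of replicas; **(c)** the incidents that involve exactly one of several hosts.

There are too many groups to keep a counter for each. Uniform sampling is also inadequate, because the relevant graphs may form a tiny fraction of the stream. Aggarwal, Li, Yu and Jin [1] overcame both difficulties for one measure. Their *node affinity* is the number of graphs containing every node of a pattern, divided by the number containing at least one. A few min-hash values per node estimate it for any pattern chosen later, and the number of values needed does not depend on the length of the stream.

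This raises the question of what makes affinity special, and of which other measures could take its place. We answer it for every counting rule on a fixed number of nodes. Call a rule *balanced* if no presence vector that it counts is an integer affine combination of vectors that it ignores. Examples (a) and (b) are balanced, while (c) is unbalanced for three or more hosts. We show that balanced rules have polylogarithmic per-node summaries, and that all other rules require $\Omega(\sqrt n)$ bits. No rule has intermediate behavior. Moreover, whenever any per-node method achieves polylogarithmic size, random modular counters do so in one pass.

The lower bound is the main contribution. It is easy when the nodes can be split into two groups that simulate set disjointness, but such a split need not exist. For example, arrange nine nodes in a $3\times3$ array, and ignore exactly the five non-identity permutation matrices. The identity is the sum of the three transpositions minus the two 3-cycles, so the rule is unbalanced. The usual two-party reduction needs ignored vectors $x,y,z$ for which $x-y+z$ is a counted 0/1 vector. That vector would have to be the identity, whose only expression in the five ignored matrices uses all five. Our proof therefore works with all the nodes at once.

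Section 2 sets up the model, and Section 3 constructs summaries for balanced rules. Section 4 proves the lower bounds, Section 5 combines them into the classification, and Section 6 concludes.

### 1.1 Related Work

Min-hashing [7] was applied to association mining without support pruning in [9], and to multi-node patterns in graph streams in [1]. General set expressions can be estimated from per-set summaries [10, 13], at a cost that grows with the ratio of the union to the quantity being estimated. Intersections are known to require large summaries [15], and testing them for emptiness requires linear communication [14]. For two inputs, a characterization of sketchable norms is given in [2]. We know of no earlier classification of all multi-way Boolean rules.

Balanced relations and their description by congruences are due to Chen, Jansen and Pieterse [8], who studied the sparsification of constraint satisfaction problems. Brakensiek, Guruswami, Jansen, Lagerkvist and Wahlström [5] characterize Mal'tsev embeddings by cancellation in words, and relate them to balance over the Boolean domain. The same cancellation condition defines refutations of XOR games [4].

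Two earlier works are closest to our proof.

- Sherstov [17] proved an $\Omega(\sqrt n)$ randomized bound for number-on-forehead disjointness with any fixed number of players. To our knowledge this remains the best published exponent for three or more players. We follow his plan of bounding repeated differences over blocks of coordinates and then passing to a low-degree polynomial.
- Braverman and Minzer [6] showed that a refutation of an XOR game can be turned into a sequence of Cauchy–Schwarz steps, a technique going back to [3]. See also [18]. Our Lemma 4 is their termination argument.

The bounds in [6, 18] give some exponential rate of decay under one fixed distribution. Our problem compares two distributions, one of which gives the forbidden row probability zero. We also need a rate that can be made arbitrarily small, uniformly over all block lengths. Lemma 9 provides this and is the central new step.

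## 2. MODELING PATTERN MEASURES

The stream consists of graphs $G_1,\dots,G_n$ over $N$ nodes. A *pattern* is a tuple $P=(v_1,\dots,v_k)$ of distinct nodes. The *row* of $G_i$ is the vector $x_i\in\{0,1\}^k$ that records which nodes of $P$ occur in $G_i$. We write $[m]=\{1,\dots,m\}$.

**DEFINITION 1.** *A rule is a nonempty proper subset $Z$ of $\{0,1\}^k$. Graphs whose rows lie in $Z$ are ignored, and the others are counted. Their number is $C_Z(P)$. Given a score $g:\{0,1\}^k\setminus Z\to[0,1]$, the measure $A_{Z,g}(P)$ is the average of $g(x_i)$ over the counted graphs. It is defined when $C_Z(P)>0$.*

Node affinity has $Z=\{\mathbf 0\}$, with $g$ the indicator of the all-ones row. The confidence of the association $v_1\Rightarrow v_2$ has $Z=\{00,01\}$, with $g$ the second bit of the row.

**DEFINITION 2.** *A per-node scheme works in passes. In each pass, every node of $P$ produces a string of prescribed length. The string may depend on the set of graphs in which that node occurs, on shared randomness, and on the strings produced by the nodes of $P$ in earlier passes. The answer is computed from these strings and the shared randomness. It must be correct with probability at least $2/3$ on every admissible stream. The size of the scheme is the largest total number of bits produced by a node.*

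Shared randomness is not charged, and $n$ is known. Constants in asymptotic notation may depend on $k$, $Z$ and $g$.

The restriction to per-node information matters, since a central algorithm with $N^k$ counters can answer everything exactly. However, our lower bounds still hold if each node may also read its own adjacency lists, as in the streaming algorithm of [1]. Any row can be realized by joining each present $v_j$ to a private extra node, and the adjacency lists then reveal nothing further.

Most summaries used in practice have an additional property.

**DEFINITION 3.** *A one-pass scheme of size $c$ is additive if the following holds for every value of the shared randomness. Each node has a commutative monoid with at most $2^c$ elements, with one element assigned to each graph identifier. Its summary is the sum of the elements assigned to the graphs that contain it.*

Min-hash tables are additive, with the minimum as the operation. So are linear sketches.

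**DEFINITION 4.** *Let $L\subseteq\mathbb Z^k$ be the lattice generated by the differences of elements of $Z$. Two rows are equivalent if their difference lies in $L$. The rule is balanced if no counted row is equivalent to an ignored row.*

Balance can be checked from the truth table by integer linear algebra.

## 3. PROBABILISTIC SUMMARIES FOR BALANCED RULES

For a balanced rule, the ignored graphs can be made to cancel when the summaries are combined. Standard sampling methods for dynamic streams [12, 13] then apply. We include the details for completeness.

**LEMMA 1.** *Let $Z$ be balanced, and let $T\subseteq[n]$ be publicly known. For every $t\ge1$, an additive scheme of size $O(t)$ decides whether $T$ contains a counted graph, with error probability at most $2^{-t}$.*

**PROOF.** Write $\mathbb Z^k/L\cong\mathbb Z^a\times B$ with $B$ finite. Choose a multiple $M$ of $|B|$ that exceeds the absolute value of every free coordinate of the image of every vector in $\{-1,0,1\}^k$. Two rows then have the same image in the finite group
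$$\Gamma=\mathbb Z^k/(L+M\mathbb Z^k)$$
exactly when they are equivalent. Fix $z_0\in Z$. By balance, $x-z_0$ vanishes in $\Gamma$ exactly when $x\in Z$.

Choose a uniformly random subset $T'\subseteq T$. Each node counts its occurrences in $T'$ modulo $M$. These counters determine $\sum_{i\in T'}(x_i-z_0)$ in $\Gamma$. The sum vanishes if $T$ contains no counted graph. If some $i\in T$ is counted, fix all choices except whether $i\in T'$. At most one of the two remaining choices makes the sum vanish. Now repeat $t$ times independently. □

The proof shows that a balanced $Z$ is the set of 0/1 solutions of a system of linear congruences. Conversely, every rule of that form is balanced, because congruences are preserved by integer affine combinations.

**LEMMA 2.** *Let $Z$ be balanced and $0<\epsilon\le1$. An additive scheme of size $\epsilon^{-2}\,\mathrm{polylog}(n/\epsilon)$ does the following, except on an event of probability at most $1/10$. It estimates $C_Z(P)$ within a factor $1\pm\epsilon$. If $C_Z(P)>0$, it also returns the identifiers and row equivalence classes of $\lceil2\epsilon^{-2}\rceil$ independent uniform samples from the counted graphs.*

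**PROOF.** We may assume $n\ge4$. For each level $\ell=1,\dots,\lceil\log_2n\rceil+1$, choose $R=O(\epsilon^{-2}\log\log n)$ independent sets $T$. Each set contains each identifier independently with probability $2^{-\ell}$.

For every binary digit of the identifiers, split $T$ according to that digit and apply Lemma 1 to both parts. With $t=O(\log(R\log n))$, all tests are correct with probability at least $0.99$. Correct tests reveal whether $T$ contains zero, one, or several counted graphs, and they spell out the identifier when there is exactly one. One further counter over all of $T$ gives the image of its row in $\Gamma$. It remains to analyze the scheme with correct tests.

Put $C=C_Z(P)$. A set at level $\ell$ contains no counted graph with probability $u_\ell=(1-2^{-\ell})^C$. By Hoeffding's inequality, all empirical frequencies $\hat u_\ell$ are within $\epsilon/20$ of these values with probability at least $0.99$. If all of them equal $1$, we output $0$.

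Suppose $C\ge1$. The level with $2C\le2^\ell<4C$ has $1/2\le u_\ell<0.78$, so some level has $\hat u_\ell\in[0.45,0.83]$. Every such level has $u_\ell\in[0.4,0.88]$, and hence
$$|\ln\hat u_\ell-\ln u_\ell|\le\epsilon/8\le\epsilon|\ln u_\ell|.$$
Thus $\ln\hat u_\ell/\ln(1-2^{-\ell})$ is the required estimate.

At the level with $2C\le2^\ell<4C$, each set contains exactly one counted graph with probability at least $1/8$. With probability at least $0.99$ there are therefore enough such sets. Conditioned on which sets these are, their counted graphs are independent and uniform. □

The counters do not depend on the pattern or on the position of a node within it, and they can be updated as graphs arrive. Taking medians over $O(k\log N)$ independent copies estimates the counts of all patterns of size $k$ simultaneously.

## 4. LOWER BOUNDS FOR UNBALANCED RULES

We first express the failure of balance as a cancellation property of words. This property gives two distributions on rows, only one of which can produce a counted row. We then show that the acceptance probability of a short protocol varies like a low-degree polynomial as one distribution is deformed into the other. Such a polynomial cannot react quickly enough to the first counted row.

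### 4.1 Cancelling Words

A *word* of length $m$ is a function $w$ from $[m]$ to some alphabet. Read it from left to right with an initially empty stack. Pop if the current letter equals the top letter, and push the current letter otherwise. The word is *cancelling* if the stack ends empty. Its *profile* is the string with a $1$ for each push and a $0$ for each pop.

In a cancelling word, pairing each pop with the corresponding push gives a noncrossing perfect matching of $[m]$, which is determined by the profile. Paired positions carry equal letters. They also have opposite parities, because the positions between them are matched among themselves.

**LEMMA 3.** *(a) A word that is constant on each pair of some noncrossing perfect matching is cancelling.*

*(b) If $Z$ is unbalanced, there are rows $q_1,\dots,q_{m-1}\in Z$ and $q_m\notin Z$ such that, for each $j\in[k]$, the $j$th entries of $q_1,\dots,q_m$ form a cancelling word.*

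**PROOF.** The stack never holds two equal adjacent letters. Reading the same letter twice therefore restores it, so deleting two equal adjacent letters from a word does not change the final stack. Every nonempty noncrossing perfect matching has an adjacent pair, and (a) follows by induction.

For (b), some counted row is an ignored row plus a sum of differences of ignored rows. Thus $q_m=q_1-q_2+\dots+q_{m-1}$ with $m$ even, and each coordinate word satisfies $\sum_t(-1)^tw(t)=0$. Deleting equal adjacent letters preserves this sum. When no deletion is possible, we have an alternating binary word of some length $2h$, for which the sum is $\pm h$. Hence $h=0$. □

**LEMMA 4** (Braverman and Minzer [6])**.** *Let $W$ be a nonempty finite list of cancelling words of length $m$, and let $H$ be their lexicographically largest profile. Let $a:[m]\to[m]$ send each position to the left endpoint of its pair in the matching of $H$. If $w\in W$ has profile $H$, then $w=w\circ a$. Otherwise, both $w$ and $w\circ a$ are cancelling words with profiles smaller than $H$.*

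**PROOF.** The first assertion is immediate, and $w\circ a$ is always cancelling by Lemma 3(a). Suppose the profile of $w$ first differs from $H$ at position $t$. There $H$ pushes and $w$ pops.

If $u\le t$ is a push of $H$, then $a(u)=u$. If $u<t$ is a pop of $H$, then it is a pop of $w$ with the same partner, so $w(a(u))=w(u)$. Thus $w\circ a$ and $w$ have the same first $t$ letters. Their profiles agree through position $t$, so both are smaller than $H$. □

### 4.2 Comparing Distributions on Blocks

A *system* is a finite set $\Omega$ with a finite list of functions on it, called *views*. Each view describes what one player sees, and acts coordinatewise on $\Omega^n$. For a signed measure $\sigma$ on $\Omega^n$, put
$$\|\sigma\|=\max\Big|\sum_{X\in\Omega^n}\sigma(X)\prod_\pi f_\pi(\pi(X))\Big|.$$
The product is over the views, and the maximum is over functions $f_\pi$ with values in $[-1,1]$. An empty product equals $1$. Fixing the coordinates of the second factor shows that
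$$\|\sigma\otimes\sigma'\|\le\|\sigma\|\cdot\|\sigma'\|_1,\tag{1}$$
where $\|\cdot\|_1$ is the sum of absolute values.

**DEFINITION 5.** *For distributions $\mu,\nu$ on a system, let*
$$\Delta(\mu,\nu)=\sup_{d\ge1}\ \sup_{h_1,\dots,h_d\ge1}\Big\|\bigotimes_{i=1}^d\frac{\mu^{\otimes h_i}-\nu^{\otimes h_i}}2\Big\|^{1/d}.$$

This is a version of the repeated discrepancy of [17]. We call the coordinates of the $i$th factor the $i$th *block*. Each factor has $\ell_1$ norm at most $1$, so $0\le\Delta\le1$. Each factor also has total mass zero, so $\Delta=0$ in a system without views.

A list $W$ of words of even length $m$ is a system on $[m]$, with the words as views. For $0\le p\le1$, define the distribution
$$\mu_p(t)=\frac{1+(-1)^tp}{m-1}\quad(t<m),\qquad\mu_p(m)=\frac p{m-1},$$
and write $\Delta_W(p)=\Delta(\mu_0,\mu_p)$. Position $m$, which will represent the counted row, never occurs under $\mu_0$.

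Our goal is to show that $\Delta_W(p)\to0$ as $p\to0$ when all the words are cancelling. We need four properties of $\Delta$. Below, $\delta_x$ is the point mass at $x$.

**LEMMA 5.** *If $\Delta(\mu,\nu)\le\eta$ and $\Delta(\nu,\rho)\le\eta$, where $\eta\le1$, then $\Delta(\mu,\rho)\le2\sqrt\eta$.*

**PROOF.** In each block, write
$$\mu^{\otimes h}-\rho^{\otimes h}=(\mu^{\otimes h}-\nu^{\otimes h})+(\nu^{\otimes h}-\rho^{\otimes h}).$$
Expanding over $d$ blocks gives $2^d$ terms. In each term, one kind of difference occurs at least $d/2$ times. Removing the other factors by (1) bounds the term by $\eta^{d/2}$. □

**LEMMA 6.** *Let $W$ be a list of words of even length $m$. Let $\phi$ be an injection from $[m]$ into a system such that, for every view $\pi$, the word $\pi\circ\phi$ is a function of some word of $W$. Let $\rho$ be a distribution on the system with $\rho(\phi(t))\ge\beta>0$ for all $t<m$. Then, for $0\le\eta\le\beta$,*
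$$\rho'=\rho+\eta\sum_{t=1}^m(-1)^t\delta_{\phi(t)}$$
*is a distribution, and $\Delta(\rho,\rho')\le\Delta_W(\eta/\beta)$.*

**PROOF.** Put $\alpha=(m-1)\beta\le1$. For some distribution $\xi$,
$$\rho=(1-\alpha)\xi+\alpha\,\phi(\mu_0),\qquad\rho'=(1-\alpha)\xi+\alpha\,\phi(\mu_{\eta/\beta}).$$
Expand the product in Definition 5 according to which coordinates use $\xi$, and fix the values of those coordinates. This writes it as an average of products of block differences on the remaining coordinates.

A term vanishes if some block has no remaining coordinate. In every other term, pull the test functions back along $\phi$ and group them by words of $W$. The term then has norm at most $\Delta_W(\eta/\beta)^d$. □

**LEMMA 7.** *For the list $W_0=(0011,\,1001)$ and $p\le1/2$, we have $\Delta_{W_0}(p)\le p$.*

**PROOF.** Under $\mu_p$, each of the two views is a bit with mean $1/3$, and both equal $1$ with probability $p/3$. Their correlation is $\lambda_p=(3p-1)/2$, so $|\lambda_p|\le1/2$.

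Expand the two test functions $f,f'$ in the orthonormal product basis for independent bits of mean $1/3$. For blocks $B_1,\dots,B_d$, the sum to be bounded equals
$$\sum_S\hat f(S)\,\hat f'(S)\prod_{i=1}^d\frac{\lambda_0^{|S\cap B_i|}-\lambda_p^{|S\cap B_i|}}2.$$
For every integer $j\ge0$,
$$|\lambda_0^j-\lambda_p^j|\le j2^{1-j}\cdot\frac{3p}2\le\frac{3p}2.$$
Each product therefore has absolute value at most $p^d$. By Parseval's identity and Cauchy–Schwarz, $\sum_S|\hat f(S)\hat f'(S)|\le1$. □

The fourth property removes some views at the price of duplicating the others. Let $a$ be a function on $\Omega$, and let $I$ be a set of views that are functions of $a$. The *glued system* is
$$\Omega'=\{(t,t')\in\Omega^2:a(t)=a(t')\},$$
with views $(t,t')\mapsto\pi(t)$ and $(t,t')\mapsto\pi(t')$ for each $\pi\notin I$.

Suppose $\mu$ and $\nu$ induce the same distribution $\bar\mu$ on $a(\Omega)$, and that $\bar\mu$ is positive there. For $\alpha,\gamma\in\{\mu,\nu\}$, define a distribution on $\Omega'$ by
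$$(\alpha*\gamma)(t,t')=\frac{\alpha(t)\gamma(t')}{\bar\mu(a(t))}.$$

**LEMMA 8.** *Under these assumptions,*
$$\Delta(\mu,\nu)^4\le\max_{\gamma\in\{\mu,\nu\}}\Delta(\mu*\gamma,\ \nu*\gamma),$$
*where the right side is computed in the glued system.*

**PROOF.** Call the right side $\eta$. Let $\sigma$ be a product of $d$ block differences as in Definition 5, on $n$ coordinates in total. Fix test functions, and let $U(X)$ be the product of those for views outside $I$. The product of the others is a function of $a(X)$ bounded by $1$.

By Cauchy–Schwarz with weights $\bar\mu^{\otimes n}$, the square of the tested sum is at most
$$\sum_y\frac1{\bar\mu^{\otimes n}(y)}\Big(\sum_{X:\,a(X)=y}\sigma(X)U(X)\Big)^2.$$
On expanding the square, this becomes the sum of $U(X)U(X')$ against
$$\bigotimes_{i=1}^d\frac{D_{i,\mu}-D_{i,\nu}}2,\qquad D_{i,\gamma}=\frac{(\mu*\gamma)^{\otimes h_i}-(\nu*\gamma)^{\otimes h_i}}2.$$
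The function $U(X)U(X')$ is a valid product of test functions in the glued system. The tensor product expands into $2^d$ terms with coefficients $\pm2^{-d}$. In each term, one value of $\gamma$ occurs at least $d/2$ times, so (1) bounds the term by $\eta^{d/2}$. Hence $\|\sigma\|^2\le\eta^{d/2}$. □

We can now prove the main estimate. After one gluing, the difference between the two distributions splits into a simpler instance of the same problem and several $2\times2$ corrections. One correction lies on points whose probabilities tend to zero, but that correction is of second order.

**LEMMA 9.** *For every finite list $W$ of cancelling words of length $m$, we have $\Delta_W(p)\to0$ as $p\to0$.*

**PROOF.** The claim holds for the empty list. We use induction on the largest profile in $W$, which can take only finitely many values.

Let $H$ and $a$ be as in Lemma 4, and let $I$ consist of the words with profile $H$. Let $W'$ list $w$ and $w\circ a$ for every $w\notin I$. By Lemma 4 and induction, $\Delta_{W'}(p)\to0$.

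Take $0<p\le1/16$, and put $\kappa=1/(m-1)$, $\mu=\mu_0$ and $\nu=\mu_p$. Paired positions have opposite parities, so $\mu$ and $\nu$ give each pair the same mass. This mass is $\kappa$ for the pair containing $m$, and $2\kappa$ for the others. The words in $I$ are functions of $a$. By Lemma 8, it suffices to prove that
$$\Delta(\mu*\gamma,\ \nu*\gamma)\to0\qquad\text{for both }\gamma=\mu\text{ and }\gamma=\nu.\tag{2}$$

For a pair $l<r$, let $\gamma_l=\gamma(r)/(\gamma(l)+\gamma(r))$. If $r\ne m$, then $\gamma_l\in[1/4,3/4]$. If $r=m$, then $\gamma_l=0$ for $\gamma=\mu$, and $\gamma_l=p$ for $\gamma=\nu$.

On this pair, $\nu-\mu$ equals $\kappa p(-1)^r(\delta_r-\delta_l)$, and the conditional distribution of $\gamma$ is $\delta_l+\gamma_l(\delta_r-\delta_l)$. Therefore
$$\nu*\gamma-\mu*\gamma=\kappa p\sum_{t=1}^m(-1)^t\delta_{(t,a(t))}+\sum_{\text{pairs }l<r}\kappa p\,\gamma_l\,(-1)^rS_{l,r},\tag{3}$$
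where $S_{l,r}=(\delta_r-\delta_l)\otimes(\delta_r-\delta_l)$. Starting from $\mu*\gamma$, we add the first sum, and then the terms of the second sum one at a time.

**The first sum.** Put $\phi(t)=(t,a(t))$. The views of the glued system, composed with $\phi$, are exactly the words of $W'$. For $t<m$,
$$(\mu*\gamma)(\phi(t))=\kappa(1-\gamma_{a(t)})\ge\kappa/4.$$
By Lemma 6, adding the first sum produces a distribution $\rho$ with
$$\Delta(\mu*\gamma,\rho)\le\Delta_{W'}(4p).$$

**The pairs with $r\ne m$.** The measures $S_{l,r}$ have disjoint supports, so adding one does not affect the masses on the support of another. Each of the four points of $\{l,r\}^2$ has $\rho$-mass at least $\kappa/4-\kappa p\ge\kappa/8$.

With signs $-,+,-,+$, the list
$$(l,r),\ (l,l),\ (r,l),\ (r,r)$$
gives $S_{l,r}$, and the list $(l,l),(l,r),(r,r),(r,l)$ gives $-S_{l,r}$. Every view of the glued system depends on only one of the two entries. Along either list, it is therefore a function of $0011$ or of $1001$. The coefficient in (3) has absolute value at most $\kappa p$. By Lemmas 6 and 7, adding this term gives a distribution, and the step has $\Delta\le8p$.

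**The pair with $r=m$.** For $\gamma=\mu$ this term vanishes. For $\gamma=\nu$ it is $+\kappa p^2S_{l,m}$, since $m$ is even. In that case,
$$\rho(l,m)=\kappa p,\qquad\rho(l,l)=\kappa(1-2p)\ge\kappa p,\qquad\rho(m,l)=\kappa p.$$
Use the first list above, which ends at $(m,m)$. Lemma 6 requires no mass at this last point, so it applies with $\beta=\kappa p$ and $\eta=\kappa p^2$. By Lemma 7, the step has $\Delta\le p$.

We have joined $\mu*\gamma$ to $\nu*\gamma$ by at most $1+m/2$ steps, each with $\Delta\to0$. A fixed number of applications of Lemma 5 proves (2). □

### 4.3 From Blocks to Communication

We use two classical facts about a real function on $[0,1]$.

- **Whitney's theorem, with Sendov's constant [16].** Let $F$ be continuous and $d\ge1$. Suppose that
$$\Big|\sum_{i=0}^d(-1)^i\binom diF(t+iu)\Big|\le\eta$$
whenever $t,u\ge0$ and $t+du\le1$. Then some polynomial of degree at most $d-1$ is within $6\eta$ of $F$ on $[0,1]$.
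- **Markov's inequality [11].** A polynomial of degree at most $D$, bounded in absolute value by $B$ on $[0,1]$, has derivative bounded in absolute value by $2D^2B$ there.

In the next theorem the alphabets are arbitrary finite sets. The players share randomness and write on a common blackboard for any number of rounds. The output is determined by the blackboard and the shared randomness.

**THEOREM 1.** *Let $q_1,\dots,q_m$ be $k$-tuples, with $q_m$ different from all the others. Suppose that, for each $j\in[k]$, their $j$th entries form a cancelling word. Then there is a constant $b>0$ such that the following holds for all $1\le\tau\le n$.*

*The input consists of $n$ rows from $\{q_1,\dots,q_m\}$, and player $j$ receives the $j$th entry of every row. Suppose a protocol accepts with probability at least $2/3$ when no row equals $q_m$, and with probability at most $1/3$ when at least $\tau$ rows do. Then its worst-case communication is at least*
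$$\frac1{12}\sqrt{\frac{bn}\tau}-6.$$

**PROOF.** Let $W$ be the list of the $k$ words. By Lemma 9, choose $p_0\in(0,1]$ with $\Delta_W(p_0)\le1/4$, and put $b=p_0/(m-1)$.

Consider a protocol that communicates at most $c$ bits. For $X\in[m]^n$, let $\Phi(X)$ be its acceptance probability on the rows $q_{X_1},\dots,q_{X_n}$. For fixed randomness there are at most $2^c$ transcripts, and the indicator of each is a product of functions of the players' inputs. Hence every signed measure $\sigma$ satisfies
$$\Big|\sum_X\sigma(X)\Phi(X)\Big|\le2^c\|\sigma\|.\tag{4}$$

For $t\in[0,1]$, let $F(t)$ be the expectation of $\Phi$ when the coordinates are independent with distribution $(1-t)\mu_0+t\mu_{p_0}$. This function is continuous, and we now bound its finite differences.

Fix $t,u\ge0$ with $t+du\le1$. Assign the coordinates independently to disjoint groups. A coordinate goes to each of $B_1,\dots,B_d$ with probability $u$, to $B_+$ with probability $t$, and to $B_-$ otherwise. For $y\in\{0,1\}^d$, use $\mu_{p_0}$ on $B_+$ and on the blocks $B_i$ with $y_i=1$, and use $\mu_0$ elsewhere. Averaged over the assignment, the acceptance probability is $F(t+|y|u)$.

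For a fixed assignment, the sum of these product distributions with signs $(-1)^{|y|}$ is
$$\bigotimes_{i=1}^d\big(\mu_0^{\otimes|B_i|}-\mu_{p_0}^{\otimes|B_i|}\big),$$
tensored with a probability distribution on $B_+\cup B_-$. It vanishes if a block is empty. Otherwise, by (1), its norm is at most $2^d4^{-d}$. Applying (4) and averaging gives
$$\Big|\sum_{i=0}^d(-1)^i\binom diF(t+iu)\Big|\le2^{c-d}.$$
Take $d=c+7$. Whitney's theorem gives a polynomial $R$ of degree at most $c+6$ with $|R-F|\le6/128<1/20$ on $[0,1]$.

Put $t_0=24\tau/(bn)$. If $t_0>1$, the asserted bound is negative and there is nothing to prove. Otherwise, the number of rows equal to $q_m$ at parameter $t_0$ is binomial with mean $24\tau$. By Chebyshev's inequality, it is less than $\tau$ with probability at most $24/23^2<1/20$. Thus $F(t_0)\le1/3+1/20$, while $F(0)\ge2/3$. It follows that $R(0)-R(t_0)\ge11/60$.

Since $|R-1/2|\le11/20$ on $[0,1]$, Markov's inequality gives
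$$\frac{11}{60}\le\frac{11}{10}(c+6)^2\,t_0.$$
Hence $(c+6)^2\ge bn/(144\tau)$. □

By [5, Corollary 6.12], a finite relation $Q$ has no Mal'tsev embedding, even over an infinite domain, exactly when such a sequence exists with $q_1,\dots,q_{m-1}\in Q$ and $q_m\notin Q$. For every such relation, checking that all $n$ rows lie in $Q$ therefore requires $\Omega(\sqrt n)$ bits.

Number-on-forehead disjointness is one instance. There a row comes from $y\in\{0,1\}^k$, player $j$ sees all bits except $y_j$, and the all-ones vector is forbidden. List the cube in reflected Gray code order, complementing coordinates so that the list ends at the all-ones vector. The player who misses the most slowly changing bit sees a palindrome of even length. By induction on $k$, every other player sees two cancelling words in succession. Theorem 1 thus recovers the bound of [17] for fixed $k$, though not its dependence on $k$.

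### 4.4 Additive Summaries

For additive schemes, a standard information argument gives a linear bound. We assume here that $\mathbf 0\in Z$, which means that graphs containing no node of the pattern are ignored. This holds for every rule built from unions, intersections and set differences.

**LEMMA 10.** *Suppose $\mathbf 0\in Z$, and let $x,x'$ be equivalent rows. Draw $n$ rows independently and uniformly from $Z$, and replace a uniformly chosen row by either $x$ or $x'$. For any additive scheme of size $c$ and any fixed shared randomness, the two resulting distributions of the $k$ summaries have total variation distance $O(\sqrt{c/n})$.*

**PROOF.** Work in the product of the $k$ monoids. Before the replacement, the joint summary is $S=\sum_ie_i(X_i)$, where each $e_i$ is a monoid homomorphism on $\mathbb Z_{\ge0}^k$. Let $I_i$ be the mutual information between $X_i$ and $S$, in nats. Independence of the rows gives $\sum_iI_i\le kc$.

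For $y\in\mathbb Z_{\ge0}^k$, let $\nu_i[y]$ be the distribution of $e_i(y)+\sum_{j\ne i}e_j(X_j)$. For $z\in Z$, this is the distribution of $S$ given $X_i=z$. Its relative entropy from the distribution of $S$ is at most $|Z|I_i$. By Pinsker's inequality and the triangle inequality, $\nu_i[z]$ and $\nu_i[\mathbf 0]$ are within distance $\eta_i=\sqrt{2|Z|I_i}$.

Adding $e_i(y)$ is a deterministic map, so $\nu_i[y+z]$ and $\nu_i[y]$ are also within distance $\eta_i$. Since $x-x'\in L$, there is a fixed identity
$$x+z_1+\dots+z_s=x'+z'_1+\dots+z'_{s'}$$
with all the added rows in $Z$. Hence $\nu_i[x]$ and $\nu_i[x']$ are within distance $(s+s')\eta_i$. Averaging over $i$ gives at most $(s+s')\sqrt{2|Z|kc/n}$. □

## 5. CLASSIFYING COUNTS AND MEASURES

We now combine the upper and lower bounds, first for counts and then for measures.

**THEOREM 2.** *Fix a rule $Z$ on $k$ nodes.*

*(a) If $Z$ is balanced, an additive one-pass scheme of size $O(1)$ decides whether $C_Z(P)=0$. One of size $\epsilon^{-2}\,\mathrm{polylog}(n/\epsilon)$ estimates $C_Z(P)$ within a factor $1\pm\epsilon$.*

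*(b) If $Z$ is unbalanced, every per-node scheme that decides whether $C_Z(P)=0$ has size $\Omega(\sqrt n)$, with any number of passes. Distinguishing $C_Z(P)=0$ from $C_Z(P)\ge\tau$ requires size $\Omega(\sqrt{n/\tau})-O(1)$.*

*(c) If $Z$ is unbalanced and $\mathbf 0\in Z$, every additive one-pass scheme that decides whether $C_Z(P)=0$ has size $\Omega(n)$.*

**PROOF.** Part (a) follows from Lemmas 1 and 2. A scheme of size $c$ gives a blackboard protocol with at most $kc$ bits, so (b) follows from Lemma 3(b) and Theorem 1.

For (c), apply Lemma 10 with $x'=\mathbf 0$ and with $x$ a counted row equivalent to it. A correct scheme separates the two input distributions with advantage at least $1/3$. It does so for some fixed value of the shared randomness, which forces $c=\Omega(n)$. □

Part (b) shows that support pruning cannot be avoided for an unbalanced rule. A scheme of size $c$ can only guarantee to detect patterns whose counted graphs form a fraction $\Omega((c+1)^{-2})$ of the stream. Part (c) is optimal, since each node can store its full occurrence vector.

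**THEOREM 3.** *Fix a rule $Z$ and a nonconstant score $g$. Consider estimating $A_{Z,g}(P)$ within additive error $\epsilon$ on streams with $C_Z(P)>0$. In the lower bounds below, $\epsilon$ is a sufficiently small constant depending on $g$.*

*(a) If $Z$ is balanced and equivalent counted rows have equal scores, an additive one-pass scheme of size $\epsilon^{-2}\,\mathrm{polylog}(n/\epsilon)$ suffices.*

*(b) If $Z$ is balanced and two equivalent counted rows have different scores, that size suffices with two passes, the second depending on $P$. If also $\mathbf 0\in Z$, additive one-pass schemes require size $\Omega(n)$.*

*(c) If $Z$ is unbalanced, every per-node scheme requires size $\Omega(\sqrt n)$, with any number of passes.*

**PROOF.** For a balanced rule, take the samples of Lemma 2. In case (a), their equivalence classes determine their scores. In case (b), the nodes of $P$ report their presence in the sampled graphs during a second pass. By Hoeffding's inequality, the average sampled score is within $\epsilon$ of the measure except with probability $2e^{-4}$. The total failure probability is below $1/3$.

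For the lower bound in (b), apply Lemma 10 to equivalent counted rows $x,x'$ with different scores. Each resulting stream has exactly one counted graph, so its measure is $g(x)$ or $g(x')$ respectively.

For (c), take $q_1,\dots,q_m$ from Lemma 3(b), and choose a counted row $y$ with $g(y)\ne g(q_m)$. Append one graph with row $y$ to an instance of Theorem 1 with $n-1$ rows. If $q_m$ occurs $s$ times, the measure is
$$\frac{g(y)+s\,g(q_m)}{s+1}.$$
This equals $g(y)$ for $s=0$, and differs from $g(y)$ by at least $|g(y)-g(q_m)|/2$ for $s\ge1$. An estimate with error less than $|g(y)-g(q_m)|/4$ therefore solves the instance. □

All three cases occur among familiar measures. Node affinity is in case (a), because its lattice is $\{\mathbf 0\}$. The confidence of $v_1\Rightarrow v_2$ is in case (b), because the counted rows $10$ and $11$ are equivalent. The confidence of $\{v_1,v_2\}\Rightarrow v_3$ is in case (c), because the counted row $110$ equals $100-000+010$.

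## 6. CONCLUSIONS

For patterns of fixed size, a co-occurrence count can be estimated to relative error from polylogarithmic per-node summaries exactly when its rule is balanced. The same condition decides whether a nonconstant measure can be estimated when further passes are allowed. The affinity measure of [1] is the simplest case, in which the only ignored row is zero.

Three questions are not settled here. For general schemes and unbalanced rules, our bounds leave a gap between $\sqrt n$ and $n$. Improving the exponent of Theorem 1 in full generality would also improve the bound for number-on-forehead disjointness. The one-pass lower bound in Theorem 3(b) is proved only for additive schemes. Finally, our constants deteriorate rapidly with the length of the cancelling words, so patterns whose size grows with the stream need a more quantitative argument.
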